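# TENSOR PRODUCT SPACE ANOVA MODELS OF BOUNDED VARIATION AND THE SMALL BALL PROBLEM FOR THE BROWNIAN SHEET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensor product space ANOVA models in which the mixed derivatives of integer order $m\ge1$ are only required to be finite measures. These are the models behind the highly adaptive lasso and the lasso form of MARS. Suppose that the dimension is fixed, the highest order of interaction is $r\ge2$, the errors are Gaussian and the design density is bounded away from zero and infinity. We show that the minimax mean integrated squared error is of exact order

$$n^{-2m/(2m+1)}(\log n)^{(2m(r-1)+1)/(2m+1)},$$

and that a suitably tuned penalized likelihood estimator attains this rate in probability. The rate exceeds that of the Sobolev–Hilbert model by $(\log n)^{1/(2m+1)}$ for every $r\ge2$. We also find the rate for derivatives in $L_q$, uniformly over $1\le q\le2$. The lower bound uses the exponential of a Gaussian field as a prior. The same construction shows, for every $d\ge2$, that the distribution functions on $[0,1]^d$ have $L_2$ metric entropy of order $\epsilon^{-1}(\log 1/\epsilon)^{d-1/2}$, and that the Brownian sheet satisfies $-\log P(\sup|\mathbb B|\le\epsilon)\asymp\epsilon^{-2}(\log1/\epsilon)^{2d-1}$.

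*Key words and phrases.* Functional ANOVA, tensor product space, Hardy–Krause variation, optimal rate of convergence, penalized likelihood estimation, metric entropy, small ball probability.

## 1. Introduction

A tensor product space ANOVA (TPS-ANOVA) model writes a function of $d$ variables as a sum of main effects and interactions. Each interaction lies in the tensor product of the spaces chosen for the main effects. Lin (2000) took these spaces to be the Sobolev–Hilbert space $H^m$. With interactions of order at most $r$, the optimal rate is then $[n(\log n)^{1-r}]^{-2m/(2m+1)}$, and the smoothing spline attains it.

Square integrability of the $m$th derivative excludes jumps when $m=1$ and kinks when $m=2$. The usual remedy is to ask only that this derivative be a finite measure. For one variable the larger class has the same optimal rate [Mammen and van de Geer (1997), Donoho and Johnstone (1998)]. The same is true of additive models [Sadhanala and Tibshirani (2019)].

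With interactions, the enlarged model has become the basis of several methods. For $m=1$ it consists of functions of bounded Hardy–Krause variation and is fitted by the highly adaptive lasso [Benkeser and van der Laan (2016)]. For $m=2$ it is generated by the MARS basis functions of Friedman (1991).

The known upper and lower risk bounds for these models differ in the logarithmic factor, which is the only place where the order of interaction enters the rate. For $m=1$, $r=d$ and lattice designs, Fang, Guntuboyina and Sen (2021) placed the minimax risk between $n^{-2/3}(\log n)^{2(d-1)/3}$ and $n^{-2/3}(\log n)^{(2d-1)/3}$. For $m=2$ and random designs, Ki, Fang and Guntuboyina (2024) gave the lower bound $n^{-4/5}(\log n)^{4(r-1)/5}$ and the rate of convergence $n^{-4/5}(\log n)^{8(r-1)/5}$. Both lower bounds coincide with Lin's rate.

Behind this gap is an older problem. Blei, Gao and Li (2007) tied the entropy of the class with $m=1$ to the probability that the Brownian sheet stays in $[-\epsilon,\epsilon]$. Talagrand (1994) found the logarithmic order of that probability for $d=2$. Riesz products give related bivariate entropy results for periodic classes of higher smoothness [Temlyakov (1995), Kashin and Temlyakov (2003)].

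For $d\ge3$, Dunker, Kühn, Lifshits and Linde (1999) bounded minus the logarithm of the probability between multiples of $\epsilon^{-2}(\log1/\epsilon)^{2d-2}$ and $\epsilon^{-2}(\log1/\epsilon)^{2d-1}$. The upper bound is the conjectured order. The best lower bound known to us is due to Bilyk and Lacey (2008) and Bilyk, Lacey and Vagharshakyan (2008), and it raises the exponent $2d-2$ by a small amount. Dũng, Temlyakov and Ullrich (2018) survey the entropy problems, and Dai and Prymak (2026) study a related discretization problem for the uniform norm.

In this paper we determine the minimax rate for all $m\ge1$ and $r\ge2$, together with the order of the entropy and of the small ball exponent.

We first define the model. Let $T$ consist of $[0,1]$ and $m$ extra points $*_0,\dots,*_{m-1}$. Give it Lebesgue measure on $[0,1]$ and unit mass at each extra point. Put

$$a_t(x)=\frac{(x-t)_+^{m-1}}{(m-1)!}\quad(t\in[0,1]),\qquad a_{*_i}(x)=\frac{x^i}{i!},$$

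where $a_t(x)=1\{x\ge t\}$ if $m=1$. Let $\mathcal S$ be a family of subsets of $\{1,\dots,d\}$, and let $r=\max_{S\in\mathcal S}|S|$. Let $\mathbf T$ be the disjoint union of the sets $T^S$, $S\in\mathcal S$, and let $\tau$ be the product measure on each of them. For $t\in T^S$ define the atom $a_t(\mathbf x)=\prod_{j\in S}a_{t_j}(x_j)$. For $1<q\le2$ set

$$J_q(f)=\inf\Big\{\|u\|_{L_q(\tau)}: f=\int_{\mathbf T}a_t\,u(t)\,d\tau(t)\Big\},\qquad F_q(B)=\{f:J_q(f)\le B\}.$$

For $q=1$, replace $u\,d\tau$ by a finite signed measure and $\|u\|$ by its total variation.

By Taylor's formula, $u$ collects the mixed derivatives of the components of $f$ and their traces on the faces through the origin. Thus $J_2$ is equivalent to Lin's norm for the hierarchical model generated by $\mathcal S$. Apart from the treatment of finitely many polynomial terms, $J_1$ is the penalty of the two lasso methods above.

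We observe

$$y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $\mathbf x_i$ are iid on $[0,1]^d$ with a density $p$ satisfying $0<p_0\le p\le p_1<\infty$. The $\varepsilon_i$ are iid $N(0,\sigma^2)$ and independent of the design. Let $l_n(f)=n^{-1}\sum_i(y_i-f(\mathbf x_i))^2$. Write $q'=q/(q-1)\in[2,\infty]$ and

$$\rho_{n,q}=[n(\log n)^{1-r}]^{-2m/(2m+1)}\,\min(q',\log n)^{1/(2m+1)}.$$

**THEOREM 1.1.** *Let $m\ge1$ be an integer, $2\le r\le d$ and $B,\sigma>0$. There are positive constants $c,C,n_0$, depending only on $d,m,B,\sigma,p_0,p_1$, such that in model* (1), *for all $n\ge n_0$ and $1\le q\le2$,*

$$c\rho_{n,q}\le\inf_{\tilde f}\sup_{f_0\in F_q(B)}E\|\tilde f-f_0\|_2^2\le C\rho_{n,q}.$$

*The lower bound also holds for every deterministic design. The upper bound is attained by minimizing $l_n$ over $F_q(B)$. If $\lambda\asymp\rho_{n,q}$, the penalized likelihood estimator $\hat f$, which minimizes $l_n(f)+\lambda J_q(f)^2$, satisfies $\|\hat f-f_0\|_2^2=O_p(\rho_{n,q})$ uniformly over $f_0\in F_q(B)$.*

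At $q=2$ this is Lin's rate. At $q=1$ the rate is

$$n^{-2/3}(\log n)^{(2r-1)/3}\quad(m=1),\qquad n^{-4/5}(\log n)^{(4r-3)/5}\quad(m=2).$$

Allowing jumps or kinks therefore has a price as soon as the model contains an interaction, and the order of that price does not grow with $r$. We also show that, for $q=1$ and $r\ge3$, even ideal selection of tensor product wavelet coefficients is slower than the minimax rate (Proposition 4.1).

Let $N(\epsilon,F)$ be the least number of $L_2([0,1]^d)$ balls of radius $\epsilon$ that cover $F$.

**THEOREM 1.2.** *Let $m\ge1$ be an integer and $2\le r\le d$. As $\epsilon\to0$, uniformly in $1\le q\le2$,*

$$\log N(\epsilon,F_q(1))\asymp\epsilon^{-1/m}(\log1/\epsilon)^{r-1}\min(q',\log1/\epsilon)^{1/(2m)}.$$

*For $d\ge2$, the class of probability distribution functions on $[0,1]^d$ has $L_2$ entropy of order $\epsilon^{-1}(\log1/\epsilon)^{d-1/2}$.*

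**THEOREM 1.3.** *Let $\mathbb B$ be the Brownian sheet on $[0,1]^d$, $d\ge2$. As $\epsilon\to0$,*

$$-\log P\Big(\sup_{\mathbf x}|\mathbb B(\mathbf x)|\le\epsilon\Big)\asymp\epsilon^{-2}(\log1/\epsilon)^{2d-1}.$$

The main new content of the three theorems is the lower bound when three or more variables interact. The upper bound in Theorem 1.3 is quoted from Dunker, Kühn, Lifshits and Linde (1999). The upper bound for distribution functions is due to Blei, Gao and Li (2007). We do not prove the deterministic small ball conjecture for sums of Haar functions, which has been the usual route to Theorem 1.3, and we obtain no result on discrepancy.

The idea of the lower bound is as follows. For $q=2$, a hard prior makes the mixed derivative of $f$ a stationary Gaussian field $G$ whose frequencies satisfy $|\xi_1\cdots\xi_r|\asymp2^l$. The norm constraint forces the variance $v$ of $G$ to be bounded. For $q=1$ we use $\exp(G-v/2)$ instead. Its expected $L_1$ norm is one for every $v$, and its linear part is still $G$. When $r\ge2$, the nonlinear part does not swamp $G$ on these frequencies, even if $v$ is a small multiple of $l$. The signal energy thus gains a factor $l\asymp\log n$.

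The exponential is a finite resolution form of the multiplicative chaos of Kahane (1985). It takes the place of the Riesz product in the bivariate proofs. Because it is random, only its covariance has to be estimated.

Section 2 collects the facts we need about the parameter space. Section 3 proves the minimax lower bound, and Section 4 treats the estimators. Theorems 1.2 and 1.3 are proved in Section 5. Notation is listed after the Appendix.

## 2. The parameter space

Throughout, $r\ge2$, and the variables are labeled so that $\{1,\dots,r\}\in\mathcal S$. The atoms take values in $[0,1]$ and $\tau$ is finite. Hence $\|f\|_\infty\le C_0J_q(f)$, with $C_0$ independent of $q$.

### 2.1. Hyperbolic layers

For an integer $l\ge1$ let

$$Q_l=\bigcup_{k\in\mathbb N_0^r,\ |k|=l}\{\xi\in\mathbb Z^r:2^{k_j}\le|\xi_j|<2^{k_j+1},\ j=1,\dots,r\}.$$

This set has $D_l=2^{l+r}\binom{l+r-1}{r-1}\asymp2^ll^{r-1}$ elements. Its Dirichlet kernel on the torus $\mathbb T^r$ is $\Lambda_l(x)=\sum_{\xi\in Q_l}e^{2\pi i\xi\cdot x}$. The kernel is real, with $|\Lambda_l|\le D_l$ and $\|\Lambda_l\|_2^2=D_l$.

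The next lemma is the one place where $r\ge2$ is essential.

**LEMMA 2.1.** *There are $\theta\in(0,1]$ and $K\ge1$, depending only on $r$, such that for all $l\ge1$ and $0<v\le\theta l$,*

$$\|\exp(v\Lambda_l/D_l)-1\|_2\le Kv/\sqrt{D_l}.$$

The proof is in the Appendix.

In the regression problem we write $\kappa=\min(q',\log n)$ and take $l$ to be the largest integer with $2^{(2m+1)l}\le n\kappa(\log n)^{1-r}$. For large $n$, uniformly in $q$,

$$l\asymp\log n,\qquad D_l/n\asymp\kappa2^{-2ml}\asymp\rho_{n,q}. \tag{2}$$

### 2.2. Approximation of the atoms

The following sparse grid estimate is also proved in the Appendix.

**LEMMA 2.2.** *For each $l\ge1$ there is an orthogonal projection $\Pi_l$ in $L_2([0,1]^d)$, with rank at most $CD_l$ and integral kernel bounded by $CD_l$, such that $\bar a_t=a_t-\Pi_la_t$ satisfies*

$$\|\bar a_t\|_2^2\le C2^{-2ml}D_l,\qquad\|\bar a_t\|_\infty\le Cl^r\qquad\text{for all }t\in\mathbf T.$$

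### 2.3. Periodic interactions

For a smooth real function $u$ on $\mathbb T^r$ define

$$\mathcal Au(x)=\sum_{\xi\in(\mathbb Z\setminus\{0\})^r}\hat u(\xi)\prod_{j=1}^r(2\pi i\xi_j)^{-m}\,e^{2\pi i\xi\cdot x}.$$

Regarded as a function on $[0,1]^d$, this is a pure interaction of $x_1,\dots,x_r$.

**LEMMA 2.3.** *We have $J_q(\mathcal Au)\le C_1\|u\|_q$ for $1\le q\le2$, with $C_1$ independent of $q$.*

PROOF. Consider one variable and let $f=\mathcal Au$. Then $f^{(m)}=u-\int u$. For $i<m$ the function $f^{(i)}$ has mean zero, so $\|f^{(i)}\|_\infty\le\|f^{(i+1)}\|_1\le2\|u\|_1$.

By Taylor's formula, $f$ is represented by the function on $T$ that equals $f^{(m)}$ on $[0,1]$ and $f^{(i)}(0)$ at $*_i$. This defines a linear map from $L_q[0,1]$ to $L_q(T)$ of norm at most $2(m+1)$. For $r$ variables, apply this map in each variable in turn and use Fubini's theorem. □

## 3. The minimax lower bound

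In this section we write $Q=Q_l$ and $D=D_l$.

### 3.1. The exponential of a Gaussian field

Let $\psi_1,\dots,\psi_D$ be the orthonormal functions $\sqrt2\cos(2\pi\xi\cdot x)$ and $\sqrt2\sin(2\pi\xi\cdot x)$, with one $\xi$ taken from each pair $\pm\xi$ in $Q$. Let $g$ be standard normal in $\mathbb R^D$. For $0<v\le\theta l$ put

$$G=\sqrt{v/D}\,\sum_{\nu=1}^Dg_\nu\psi_\nu,\qquad M=e^{G-v/2},\qquad z=\Big(\int M\psi_\nu\Big)_{\nu\le D},\qquad s_\xi=E|\hat M(\xi)|^2.$$

The field $G$ is stationary, with covariance function $R=v\Lambda_l/D$ and variance $v$.

**LEMMA 3.1.** *We have $E\|M\|_q\le e^{(q-1)v/2}$ for $q\ge1$. Moreover,*

$$E\langle g,z\rangle=\sqrt{vD},\qquad\sum_{\xi\ne0}s_\xi^2\le K^2v^2/D,\qquad E|z|^2\le Kv. \tag{3}$$

PROOF. The first claim follows from $EM(x)^q=e^{q(q-1)v/2}$ and Jensen's inequality.

Next, $\langle g,z\rangle=\sqrt{D/v}\int GM$ and $E\,G(x)M(x)=v$. This gives the identity in (3).

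Since $EM(x)M(x')=e^{R(x-x')}$, the numbers $s_\xi$, $\xi\ne0$, are Fourier coefficients of $e^R-1$. Parseval's identity and Lemma 2.1 bound the sum of their squares. Finally,

$$E|z|^2=\sum_{\xi\in Q}s_\xi\le\sqrt D\cdot Kv/\sqrt D=Kv.\qquad□$$

### 3.2. The prior

Take $v=\theta\min(q',l)$. Then $(q-1)v\le2$, so $E\|M\|_q\le e$. Let $L=48eK^2$ and $\mathcal E=\{\|M\|_q\le L\}$. For $0<b\le B/(C_1L)$ define the random function

$$f=b\,1_{\mathcal E}\,\mathcal AM. \tag{4}$$

By Lemma 2.3, $f\in F_q(B)$. The event $\mathcal E$ is unchanged when $M$ is translated, so $f$ is stationary on $\mathbb T^r$.

Put $z^\circ=1_{\mathcal E}z$. By Hölder's inequality, Markov's inequality and $E|g|^4\le3D^2$,

$$|E\,1_{\mathcal E^c}\langle g,z\rangle|\le(e/L)^{1/4}(3D^2)^{1/4}(Kv)^{1/2}=\tfrac12\sqrt{vD}.$$

Consequently

$$E\langle g,z^\circ\rangle\ge\tfrac12\sqrt{vD},\qquad E|z^\circ|^2\le Kv. \tag{5}$$

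Let $I(g;Y)$ denote the mutual information between $g$ and a random element $Y$.

**LEMMA 3.2.** *If $I(g;Y)\le D/(32K)$, then every estimator $\tilde f$ based on $Y$ satisfies*

$$E\|\tilde f-f\|_2^2\ge c\,b^2v\,2^{-2ml},$$

*where $c>0$ depends only on $m$ and $r$.*

PROOF. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard normal law. Applied to the conditional law of $g$, this gives $E|E(g\mid Y)|^2\le2I(g;Y)$.

Let $\delta^2=E|z^\circ-E(z^\circ\mid Y)|^2$. By (5) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\tfrac12\sqrt{vD}&\le E\langle g,z^\circ-E(z^\circ\mid Y)\rangle+E\langle E(g\mid Y),z^\circ\rangle\\&\le\sqrt D\,\delta+\sqrt{2I(g;Y)Kv}\le\sqrt D\,\delta+\tfrac14\sqrt{vD}.\end{aligned}$$

Hence $\delta^2\ge v/16$.

The posterior mean minimizes the expected squared error. On $Q$ we have $\prod_j|\xi_j|\le2^{l+r}$, so the multiplier defining $\mathcal A$ has modulus at least $(4\pi)^{-mr}2^{-ml}$ there. Keeping only these frequencies,

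$$E\|\tilde f-f\|_2^2\ge E\|f-E(f\mid Y)\|_2^2\ge b^2(4\pi)^{-2mr}2^{-2ml}\delta^2.\qquad□$$

### 3.3. The information in the sample

Fix any design points, and let $Y=(y_1,\dots,y_n)$ follow (1) with $f_0=f$ drawn from (4). Put

$$\eta=\frac{nb^2v\,2^{-2ml}}{\sigma^2D}.$$

**LEMMA 3.3.** *If $\eta\le1$, then $I(g;Y)\le C\eta^{1/(8m)}D$, where $C$ depends only on $m$ and $r$.*

PROOF. All sums are over $\xi\in(\mathbb Z\setminus\{0\})^r$. Write

$$w_\xi=2^l\Big/\prod_j|\xi_j|,\qquad\omega_\xi=Ds_\xi/v.$$

By (3), $\sum\omega_\xi^2\le K^2D$. By stationarity,

$$Ef(x)f(x')=\sum\gamma_\xi e^{2\pi i\xi\cdot(x-x')},$$

where $\gamma_\xi$ is the mean square of the $\xi$th Fourier coefficient of $f$. By (4), $n\gamma_\xi/\sigma^2\le\eta w_\xi^{2m}\omega_\xi$.

Let $\Gamma$ be the $n\times n$ matrix with entries $Ef(\mathbf x_i)f(\mathbf x_j)$. The normal law maximizes entropy for given second moments, so

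$$2I(g;Y)\le\log\det(\mathrm{Id}+\sigma^{-2}\Gamma).$$

Any finite partial sum of the series for $\Gamma$ has the form $\Phi\Phi^*$, where column $\xi$ of $\Phi$ has squared length $n\gamma_\xi$. Apply the identity $\det(\mathrm{Id}+\sigma^{-2}\Phi\Phi^*)=\det(\mathrm{Id}+\sigma^{-2}\Phi^*\Phi)$, then Hadamard's inequality, and pass to the limit. This yields

$$2I(g;Y)\le\sum\log(1+\eta w_\xi^{2m}\omega_\xi). \tag{6}$$

At most $C2^j(j+1)^{r-1}$ frequencies satisfy $2^j\le\prod_i|\xi_i|<2^{j+1}$. Therefore

$$\sum_{w_\xi<1}w_\xi^{4m}\le CD,\qquad\#\{\xi:w_\xi\ge1\}\le\sum_{w_\xi\ge1}w_\xi^{1/2}\le CD.$$

For the terms of (6) with $w_\xi<1$, use $\log(1+x)\le x$ and the Cauchy–Schwarz inequality. Their sum is at most $C\eta D$.

For the other terms use $\log(1+x)\le8m\,x^{1/(8m)}$. Their sum is at most

$$8m\,\eta^{1/(8m)}\sum_{w_\xi\ge1}w_\xi^{1/4}(1+\omega_\xi)\le C\eta^{1/(8m)}D,$$

again by the Cauchy–Schwarz inequality. □

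PROOF OF THE LOWER BOUND IN THEOREM 1.1. Choose $l$ as in (2). Then $v\asymp\kappa$ and $\eta\le Cb^2/\sigma^2$.

Take $b$ to be a sufficiently small constant, independent of $n$, $q$ and the design. Lemma 3.3 then gives $I(g;Y)\le D/(32K)$. By Lemma 3.2, the Bayes risk is at least $c\kappa2^{-2ml}\asymp\rho_{n,q}$. The prior is supported on $F_q(B)$, so the minimax risk is at least as large. For a random design, condition on the design points. □

## 4. The penalized likelihood estimator

We write $\rho=\rho_{n,q}$ and keep $l$ as in (2). Let $\|h\|_n^2=n^{-1}\sum_ih(\mathbf x_i)^2$ and $Ph^2=\int h^2p$.

### 4.1. The stochastic error

We project the noise onto a space of moderate dimension and control the remainder by the penalty. This device is familiar from the analysis of the lasso and of trend filtering [Dalalyan, Hebiri and Lederer (2017), Ortelli and van de Geer (2021)].

**LEMMA 4.1.** *Let $\zeta_1,\dots,\zeta_n$ be the errors $\varepsilon_i$, or iid random signs independent of the design. There are random variables $U,W\ge0$ with $EU^2+EW\le C\rho$ such that*

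$$\Big|\frac1n\sum_i\zeta_ih(\mathbf x_i)\Big|\le U\|h\|_2+WJ_q(h)\qquad\text{whenever }J_q(h)<\infty.$$

PROOF. Let $U$ be the norm of the functional $h\mapsto n^{-1}\sum_i\zeta_ih(\mathbf x_i)$ on the range of $\Pi_l$. Expansion in an orthonormal basis gives $EU^2\le CD_l/n\le C\rho$.

Put $Z(t)=n^{-1}\sum_i\zeta_i\bar a_t(\mathbf x_i)$ and $W=\|Z\|_{L_{q'}(\tau)}$, read as $\sup_t|Z(t)|$ when $q=1$. If $u$ represents $h$, then $h-\Pi_lh=\int\bar a_tu\,d\tau$. The stated inequality now follows from Hölder's inequality. It remains to bound $EW$.

For a bounded function $w$, let $S(w)$ be the centered average of the variables $\zeta_iw(\mathbf x_i)$, or of the variables $|\zeta_i|w(\mathbf x_i)$. For $j\ge2$, the $j$th absolute moment of one of these variables is at most $j!\,C^j\|w\|_2^2\|w\|_\infty^{j-2}$. Bernstein's inequality therefore gives

$$(E|S(w)|^s)^{1/s}\le C\big(\|w\|_2\sqrt{s/n}+\|w\|_\infty s/n\big),\qquad s\ge2. \tag{7}$$

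Take $w=\bar a_t$ and $s=\kappa$. By Lemma 2.2 and (2),

$$(E|Z(t)|^\kappa)^{1/\kappa}\le C\sqrt{\kappa2^{-2ml}D_l/n}+C(\log n)^{r+1}/n\le C\rho. \tag{8}$$

If $q'\le\log n$, then $\kappa=q'$, and integrating (8) over $t$ gives $EW\le C\rho$.

Otherwise $\kappa=\log n$ and $W\le C\sup_t|Z(t)|$. Round the continuous coordinates of $t$ down and up to multiples of $n^{-2}$, obtaining $t^-$ and $t^+$. There are at most $Cn^{2r}$ pairs $(t^-,t^+)$.

We have $a_{t^+}\le a_t\le a_{t^-}$. The function $w=a_{t^-}-a_{t^+}$ satisfies $0\le w\le1$ and $\int w\le rn^{-2}$. The bound on the kernel of $\Pi_l$ gives $\|\Pi_l(a_t-a_{t^+})\|_\infty\le C/n$. Hence

$$|Z(t)|\le|Z(t^+)|+\frac1n\sum_i|\zeta_i|w(\mathbf x_i)+\frac C{n^2}\sum_i|\zeta_i|.$$

The expected maximum of $Cn^{2r}$ variables is at most a constant times the largest of their $L_{\log n}$ norms. By (8), the supremum of the first term has expectation at most $C\rho$. By (7), the supremum of the second has expectation at most $C(\log n)/n$. The third term has expectation at most $C/n$. □

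**LEMMA 4.2.** *There is a random variable $V\ge0$ with $EV\le C\rho$ such that*

$$\tfrac12Ph^2\le\|h\|_n^2+VJ_q(h)^2\qquad\text{whenever }J_q(h)<\infty.$$

PROOF. By homogeneity we may take $V=\sup(\frac12Ph^2-\|h\|_n^2)$. All suprema in this proof are over $F_q(1)$. We symmetrize while keeping a negative quadratic term, in the manner of Liang, Rakhlin and Sridharan (2015). With random signs $\zeta_i$,

$$\begin{aligned}EV&\le2E\sup\Big[\frac1n\sum_i\zeta_ih(\mathbf x_i)^2-\tfrac14Ph^2\Big]\\&\le2E\sup\Big[\frac{2C_0}n\sum_i\zeta_ih(\mathbf x_i)-\tfrac14Ph^2\Big].\end{aligned}$$

The second step is the contraction principle, applied to one sign at a time. Indeed, for any bounded functional $A$,

$$\sup_{h,h'}\big[A(h)+A(h')+h(\mathbf x)^2-h'(\mathbf x)^2\big]\le\sup_{h,h'}\big[A(h)+A(h')+2C_0|h(\mathbf x)-h'(\mathbf x)|\big],$$

and the absolute value may be dropped by symmetry.

Lemma 4.1 and $Ph^2\ge p_0\|h\|_2^2$ now give $EV\le CE(U^2+W)\le C\rho$. □

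### 4.2. Rate of convergence

PROOF OF THE UPPER BOUNDS IN THEOREM 1.1. Take $U$ and $W$ from Lemma 4.1 with $\zeta_i=\varepsilon_i$.

Let $\tilde f$ minimize $l_n$ over $F_q(B)$, and put $h=\tilde f-f_0$. Then $J_q(h)\le2B$. Comparison of $l_n(\tilde f)$ with $l_n(f_0)$, followed by Lemma 4.2, gives

$$\tfrac12p_0\|h\|_2^2\le2U\|h\|_2+4BW+4B^2V+n^{-1}.$$

Hence $\|h\|_2^2\le C(U^2+W+V+n^{-1})$, and the right-hand side has expectation at most $C\rho$.

Now put $h=\hat f-f_0$ and $H^2=\|h\|_n^2+\frac12\lambda J_q(h)^2$. Since $J_q(h)^2\le2J_q(\hat f)^2+2B^2$, comparison of the penalized criterion at $\hat f$ and at $f_0$ gives

$$H^2\le2U\|h\|_2+2WJ_q(h)+2\lambda B^2+n^{-1}.$$

By Lemma 4.2, $\|h\|_2^2\le C(1+V/\lambda)H^2$. Also $J_q(h)\le H\sqrt{2/\lambda}$. Substituting these bounds and solving for $H$,

$$H^2\le C\big[U^2(1+V/\lambda)+W^2/\lambda+\lambda+n^{-1}\big].$$

The variables $U^2/\lambda$, $W/\lambda$ and $V/\lambda$ have bounded expectations and do not depend on $f_0$. Thus $\|h\|_2^2=O_p(\rho)$ uniformly. □

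REMARK. The ANOVA components of a function are orthogonal projections of it in $L_2([0,1]^d)$. The upper bounds therefore hold for each component. The prior (4) is a pure interaction, so the lower bound holds for each component of order $r$.

### 4.3. Comparison with wavelet selection

In one variable, wavelet shrinkage attains the minimax rate under bounded variation [Donoho and Johnstone (1998)]. Consider the orthonormal basis of $L_2[0,1]$ formed by the Legendre polynomials of degree less than $m$ and the piecewise polynomial multiwavelets with $m$ vanishing moments [Alpert (1993)]. For $m=1$ this is the Haar basis. Let $\{\chi\}$ be its $d$-fold tensor product.

Suppose each coefficient is observed with variance $\sigma^2/n$, and an oracle decides which coefficients to keep. The resulting risk is

$$\mathcal R_n(f)=\sum_\chi\min(\langle f,\chi\rangle^2,\sigma^2/n).$$

**PROPOSITION 4.1.** *For large $n$,*

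$$\sup_{f\in F_1(B)}\mathcal R_n(f)\ge cn^{-2m/(2m+1)}(\log n)^{r-1}=c\rho_{n,1}(\log n)^{(r-2)/(2m+1)}.$$

PROOF. Choose $N=2^s$ with $N^{2m+1}\asymp n$. Let $f=BN^{-1}\sum_{i\le N}a_{t_i}$, where the $t_i$ are independent and uniform on $[0,1]^r$.

Fix a mother wavelet $\chi_0$. The function $\phi(t)=\int_0^1a_t\chi_0$ is continuous on $[0,1]$. It is not identically zero, because $\phi^{(m)}=\pm\chi_0$. For a dyadic box $A\subset[0,1]^r$ of volume $1/N$, let $\chi_A$ be the product of the normalized copies of $\chi_0$ on its sides.

The vanishing moments give $\langle a_t,\chi_A\rangle=0$ for $t\notin A$. For $t\in A$ this coefficient equals $N^{1/2-m}\prod_j\phi(t_j')$, where $t'\in[0,1]^r$ is the relative position of $t$ in $A$.

With probability bounded away from zero, exactly one $t_i$ falls in $A$ and $|\langle f,\chi_A\rangle|\ge cN^{-m-1/2}\ge cn^{-1/2}$. There are at least $cNs^{r-1}$ such boxes. Hence $E\mathcal R_n(f)\ge cNs^{r-1}/n$. □

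## 5. Metric entropy and the Brownian sheet

Let $\mathbb W$ be Gaussian white noise on $[0,1]^d$.

### 5.1. Metric entropy

PROOF OF THEOREM 1.2. Put $\epsilon_l=2^{-ml}\min(q',l)^{1/2}$. The ratio $\epsilon_{l+1}/\epsilon_l$ lies in $[2^{-m},2^{1/2-m}]$. Also $l\asymp\log(1/\epsilon_l)$, and

$$D_l\asymp\epsilon_l^{-1/m}\,l^{r-1}\min(q',l)^{1/(2m)}.$$

It therefore suffices to prove

$$\log N(c\epsilon_l,F_q(1))\ge cD_l,\qquad\log N(\epsilon_l,F_q(1))\le CD_l.$$

For the first bound, draw $f$ from (4) with $B=1$ and $b=1/(C_1L)$. Let $Y$ be the nearest center in a minimal $\epsilon$-covering of $F_q(1)$. Then $I(g;Y)\le\log N(\epsilon,F_q(1))$, and $Y$ estimates $f$ with error at most $\epsilon$. If $\epsilon$ is a small enough multiple of $\epsilon_l$, Lemma 3.2 forces $I(g;Y)>D_l/(32K)$.

For the second bound, let $Z(t)=\mathbb W(\bar a_t)$. We claim that

$$E\|Z\|_{L_{q'}(\tau)}\le C\epsilon_l\sqrt{D_l},$$

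with the supremum norm when $q=1$. If $q'\le l$, this follows from Lemma 2.2 and the moments of the normal law. If $q'>l$, it follows from Dudley's entropy bound. Indeed, the set $\{\bar a_t\}$ has $L_2$ radius at most $C2^{-ml}\sqrt{D_l}$. It can be covered by $(C/\delta)^{2r}$ balls of radius $\delta$, because $t\mapsto a_t$ is Hölder continuous of order $1/2$ into $L_2$.

Let $A$ be a finite $\epsilon_l$-separated subset of $F_q(1)$ with diameter at most $C\epsilon_l$, and fix $f_1\in A$. Splitting $f-f_1$ as in Lemma 4.1,

$$E\max_{f\in A}\mathbb W(f-f_1)\le C\epsilon_l\sqrt{D_l}+2E\|Z\|_{L_{q'}(\tau)}\le C\epsilon_l\sqrt{D_l}.$$

By Sudakov's inequality, the left-hand side is at least $c\epsilon_l\sqrt{\log|A|}$. [See Ledoux and Talagrand (1991) for the bounds of Dudley and Sudakov.] Thus $\log|A|\le CD_l$.

It follows that the part of $F_q(1)$ in any ball of radius $\epsilon_{l-1}$ is covered by $e^{CD_l}$ balls of radius $\epsilon_l$. The whole class has diameter at most $C\epsilon_1$. By induction,

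$$\log N(\epsilon_l,F_q(1))\le C\sum_{j\le l}D_j\le CD_l.$$

Finally take $m=q=1$ and $r=d$, and let $\mathcal P$ be the class of probability distribution functions. The Jordan decomposition gives

$$\mathcal P\subset F_1(1)\subset\{\alpha f-\alpha'f':\alpha,\alpha'\in[0,1],\ f,f'\in\mathcal P\}.$$

Hence $N(4\epsilon,F_1(1))\le[(1+1/\epsilon)N(\epsilon,\mathcal P)]^2$, and the two classes have entropies of the same order. □

### 5.2. The small ball probability

Let $\Psi=\sum_\nu g_\nu\psi_\nu$, with $g$ and $\psi_\nu$ as in Section 3.1.

**PROPOSITION 5.1.** *For $r\ge2$ and $l\ge1$,*

$$P\big(\|\Psi\|_\infty\le\tfrac12\sqrt{\theta lD_l}\big)\le\exp\big(-D_l/(8K)\big).$$

PROOF. Take $v=\theta l$ and $D=D_l$. Let $\mathcal C$ be the set of $\alpha\in\mathbb R^D$ with $\|\sum_\nu\alpha_\nu\psi_\nu\|_\infty\le\frac12\sqrt{vD}$. Since $M\ge0$, every $\alpha\in\mathcal C$ satisfies $\langle\alpha,z\rangle\le\frac12\sqrt{vD}\int M$. Hence

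$$\operatorname{dist}(g,\mathcal C)\,|z|\ge\langle g,z\rangle-\tfrac12\sqrt{vD}\int M.$$

By (3) and $E\int M=1$, the right-hand side has expectation $\frac12\sqrt{vD}$. The Cauchy–Schwarz inequality and $E|z|^2\le Kv$ give

$$E\operatorname{dist}(g,\mathcal C)^2\ge D/(4K).$$

Talagrand (1996) proved that the squared quadratic transportation distance from any law on $\mathbb R^D$ to the standard normal law is at most twice its relative entropy with respect to that law. Apply this to the law of $g$ conditioned on $\mathcal C$. It gives $E\operatorname{dist}(g,\mathcal C)^2\le-2\log P(g\in\mathcal C)$, and the proposition follows. □

PROOF OF THEOREM 1.3. Dunker, Kühn, Lifshits and Linde (1999) proved that

$$-\log P(\|\mathbb B\|_\infty\le\epsilon)\le C\epsilon^{-2}(\log1/\epsilon)^{2d-1}$$

for small $\epsilon$. We prove the reverse inequality.

We use the inequality of Anderson (1955): if $X$ and $X'$ are independent centered continuous Gaussian fields, then $P(\|X+X'\|_\infty\le\epsilon)\le P(\|X\|_\infty\le\epsilon)$.

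Take $r=d$ and $m=1$. Write $\mathbb B(\mathbf x)=\mathbb W(1_{[0,\mathbf x]})$ and $g_\nu=\mathbb W(\psi_\nu)$. Then $\mathbb B$ is the sum of $X(\mathbf x)=\int_{[0,\mathbf x]}\Psi$ and an independent centered Gaussian field.

Subtracting from $X$ its average in each variable in turn produces $\mathcal A\Psi$. Therefore $\|\mathcal A\Psi\|_\infty\le2^d\|X\|_\infty$.

The field $\mathcal A\Psi$ is stationary. Its spectral mass at $\xi\in Q_l$ is $\prod_j(2\pi\xi_j)^{-2}\ge(4\pi)^{-2d}2^{-2l}$. It thus has the law of $(4\pi)^{-d}2^{-l}\Psi$ plus an independent centered Gaussian field. Two applications of Anderson's inequality give

$$P(\|\mathbb B\|_\infty\le\epsilon)\le P\big(\|\Psi\|_\infty\le(8\pi)^d2^l\epsilon\big).$$

Since $lD_l\asymp2^ll^d$, Proposition 5.1 applies whenever $\epsilon\le c2^{-l/2}l^{d/2}$. For small $\epsilon$, the largest such $l$ satisfies $l\asymp\log(1/\epsilon)$ and $2^l\asymp\epsilon^{-2}l^d$. For this $l$,

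$$-\log P(\|\mathbb B\|_\infty\le\epsilon)\ge D_l/(8K)\ge c\,\epsilon^{-2}(\log1/\epsilon)^{2d-1}.\qquad□$$

## APPENDIX

PROOF OF LEMMA 2.1. Identify $\mathbb T^r$ with $[-\frac12,\frac12]^r$. Up to a null set, it is the disjoint union of the cells

$$\Omega_j=\{x:2^{-j_i-2}<|x_i|\le2^{-j_i-1},\ i=1,\dots,r\},\qquad j\in\mathbb N_0^r.$$

The cell $\Omega_j$ has measure at most $2^{-|j|}$. Define $t(x)=(|j|-l)_+$ for $x\in\Omega_j$.

On $\Omega_j$, summing two geometric series gives

$$\Big|\sum_{2^{k_i}\le|\xi_i|<2^{k_i+1}}e^{2\pi i\xi_ix_i}\Big|\le\min(2^{k_i+1},1/|x_i|)\le4\cdot2^{\min(k_i,j_i)}.$$

Multiplying over $i$ and summing over $k$,

$$|\Lambda_l(x)|\le4^r2^l\sum_{|k|=l}2^{-u(k)},\qquad u(k)=\sum_i(k_i-j_i)_+.$$

Suppose that $|k|=l$ and $u(k)=u$. Then $\sum_i(j_i-k_i)_+=|j|-l+u\le t+u$, so each $k_i-j_i$ lies in $[-t-u,u]$. The first $r-1$ coordinates determine $k$. Hence there are at most $(t+2u+1)^{r-1}$ such $k$. Summing over $u\ge0$,

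$$|\Lambda_l(x)|\le C2^l(1+t)^{r-1}.$$

Let $R=v\Lambda_l/D_l$. Since also $|\Lambda_l|\le D_l$, there is $C_2=C_2(r)\ge1$ with

$$|R|\le v\min\Big\{1,\ C_2\Big(\frac{1+t}l\Big)^{r-1}\Big\}\le C_2v\,\frac{1+t}l. \tag{9}$$

The last step uses $r\ge2$. Take $\theta=1/(4C_2)$. Then $|R|\le(1+t)/4$, and so

$$(e^R-1)^2\le R^2e^{2|R|}\le R^2e^{(1+t)/2}.$$

The integral of this over $\{t=0\}$ is at most $e^{1/2}\|R\|_2^2=e^{1/2}v^2/D_l$.

For $s\ge1$, the set $\{t=s\}$ has measure at most

$$(l+s+1)^{r-1}2^{-l-s}\le C(1+s)^{r-1}l^{r-1}2^{-l-s}.$$

By the first inequality in (9), the integral over this set is at most

$$C\,\frac{v^2}{2^ll^{r-1}}\,(1+s)^{3(r-1)}\Big(\frac{\sqrt e}2\Big)^s.$$

Since $\sqrt e<2$, these bounds have sum at most $Cv^2/D_l$. □

PROOF OF LEMMA 2.2. Let $P_j$ be the orthogonal projection in $L_2[0,1]$ onto the functions that are polynomials of degree less than $m$ on each dyadic interval of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$ for $j\ge1$. These are mutually orthogonal projections. By scaling, $\Delta_j$ has rank at most $m2^j$, a kernel bounded by $C2^j$ and norm at most $C$ on bounded functions.

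A univariate atom is a polynomial of degree less than $m$ on all but at most one of these intervals. On the exceptional interval it is bounded by $2^{-j(m-1)}$. Thus $\|a_t-P_ja_t\|_2^2\le2^{-(2m-1)j}$, and

$$\|\Delta_ja_t\|_2^2\le C2^{-(2m-1)j}.$$

For $k\in\mathbb N_0^d$ let $\Delta_k=\bigotimes_i\Delta_{k_i}$. Because $\Delta_j1=0$ for $j\ge1$, we have $\Delta_ka_t=0$ for $t\in\mathbf T$ unless $k$ has at most $r$ nonzero entries. At most $C(s+1)^{r-1}$ such $k$ satisfy $|k|=s$.

Let $\Pi_l$ be the sum of $\Delta_k$ over those $k$ with at most $r$ nonzero entries and $|k|\le l$. Its rank and its kernel are bounded by $C\sum_{s\le l}(s+1)^{r-1}2^s\le CD_l$. It has at most $Cl^r$ terms, so $\|\bar a_t\|_\infty\le Cl^r$. By orthogonality,

$$\|\bar a_t\|_2^2\le C\sum_{s>l}(s+1)^{r-1}2^{-(2m-1)s}\le C2^{-2ml}D_l.\qquad□$$

**Notation and conventions.** The letters $c$ and $C$ stand for positive constants whose values may change from line to line. They may depend on $d,m,B,\sigma,p_0,p_1$, but never on $n$, $l$, $q$, $\epsilon$ or $f_0$. We write $a\asymp b$ for $cb\le a\le Cb$.

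For a multi-index, $|k|$ is the sum of its entries. For a vector in $\mathbb R^D$, $|z|$ is its Euclidean length. The norm $\|\cdot\|_q$ refers to Lebesgue measure, and $\hat u(\xi)$ is a Fourier coefficient. A minimizer means any measurable choice that comes within $1/n$ of the infimum. Expectations of suprema may be read as outer expectations.
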